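\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{The exact order of excitation for switched-linear system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how rich the input of a switched-linear system (SLS) must be for the system to be identifiable. For every state-space SLS with stable, minimal, and reversible submodels, a rank condition is shown to be necessary and sufficient for a multisine to be informative. With one input, it says that the order of persistent excitation is at least $\mu+\nu+1$. Here $\mu$ is an observability index, and $\nu$ is the dimension of the part of the state that switching leaves in steady state. The classical order $2n+1$ is the worst case, and every value down to $2$ occurs. When the condition holds, one randomly switched record determines the SLS, and least squares is consistent under output noise. When it fails, no estimator is consistent. For noiseless data with visible switches and long enough segments, the switching sequence need not be known. An explicit algorithm recovers almost every SLS with two submodels from one sinusoid and $n+2$ switches, which is optimal for $n\geq3$.\\

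{\bf AMS:} 93B30, 93C30, 93B07, 93E12.
\end{abstract}

\section{Introduction}

Switched-linear systems (SLSs) describe plants that alternate among finitely many linear time-invariant (LTI) submodels, also called discrete states. In the state-space form, the submodels act on a common continuous state, which each hands to the next at a switch.

When the dwell times are long, it is natural to identify each submodel on its own segments and then bring the results to a common basis \cite{VV04,BTAbasis}. This approach inherits the excitation requirement of LTI theory \cite{Ljung}. A single-input/single-output (SISO) transfer function of order $n$ has $2n+1$ coefficients, so the input should be persistently exciting (PE) of order $2n+1$. The observer-based scheme of Bencherki, T\"urkay, and Ak\c{c}ay makes this assumption \cite[Assumption~4.2]{BTA}. We ask which order a given SLS actually needs.

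\subsection{Related work}

For LTI systems, the answer is known. The minimal richness for the standard prediction error model structures was found in \cite{GBBM}. The fundamental lemma \cite{WRMM} turns persistence of excitation into a rank condition on the states and the inputs. Necessary and sufficient rank conditions on the data were obtained in \cite{MD,CR}. For one submodel, our criterion is the steady-state form of those conditions. The effect of prior knowledge on the required input was recently studied in \cite{SWC}.

For switched regression models, sufficient conditions on the regressors were given in \cite{Bako,MCCB}. The submodels of such a model have no hidden state in common, and each must be excited in the classical sense \cite[Section~2]{MCCB}. For state-space SLSs, the closest work is that of Petreczky and Bako \cite{PB}. They constructed informative finite experiments for reversible systems by resetting the state. They also showed that inputs with the correlations of white noise suffice for stable systems under rich switching. We know of no earlier necessary and sufficient condition on an input with finitely many spectral lines.

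The idea that time variation can replace external excitation is familiar from closed-loop identification, where one alternates among regulators around a fixed plant \cite{SLG}. A related question for bilinear systems was settled in \cite{SWM}: steps do not suffice, but pulses generically do. Our proofs use invariant subspace arguments of the kind found in the realization theory of SLSs \cite{PBS}.

\subsection{Motivation}

In \cite[Section~7.2]{BTA}, a data matrix has one more significant singular value than predicted, and the authors attribute it to the state left by earlier segments. This state carries information. A transient that starts at a switch reveals the poles of the new submodel. It also reveals the difference between the steady states of two submodels, which is a vector in $\R^n$ and depends on their zeros. Since transients are renewed at every switch, this information does not fade as the record grows.

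\subsection{Contributions}

The main result, Theorem~\ref{main}, characterizes the informative multisines of every SLS in the model class. It allows any numbers of inputs and outputs and makes no genericity assumption. For SISO systems, it replaces the order $2n+1$ with the exact order $\mu+\nu+1$. Below this threshold, we construct a family of SLSs that respond identically under every switching sequence although their transfer functions differ.

Theorems~\ref{record} and~\ref{noise} show that the same threshold governs identification from one record. Theorem~\ref{finite} gives an algorithm for sinusoidal inputs and bounds the number of switches that any method needs.

\subsection{Organization of the paper}

Section~\ref{secprob} poses the problem. Section~\ref{secaut} introduces $\mu$ and $\nu$, and Section~\ref{secpe} derives the excitation condition. Section~\ref{secrec} treats single records, and Section~\ref{secalg} presents the algorithm. Section~\ref{secnum} revisits the example of \cite{BTA}, and Section~\ref{secconc} concludes. Technical proofs are collected in the appendices.

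\section{Problem statement}\label{secprob}

Let $\mathbb{S}=\{1,\ldots,\sigma\}$ and let $\varphi:\{1,2,\ldots\}\to\mathbb{S}$ be a switching sequence. We consider
\begin{equation}\label{sls}
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad
y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k),
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$, $y(k)\in\R^p$, and $n\geq1$. The discrete states are $\cP_l=(A_l,B_l,C_l,D_l)$, and $\cP=(\cP_1,\ldots,\cP_\sigma)$. The switches $k_1<k_2<\cdots$ are the instants with $\varphi(k)\neq\varphi(k-1)$, and $k_0=1$. The intervals $[k_i,k_{i+1})$ are the segments. Their lengths are the dwell times.

\begin{assumption}\label{asys}
Each $\cP_l$ is controllable and observable. Each $A_l$ is invertible and has its eigenvalues in the open unit disk.
\end{assumption}

Invertibility, also called reversibility, holds for sampled continuous-time models. We fix $n,m,p,\sigma$ and denote by $\fM$ the open set of all $\cP$ satisfying Assumption~\ref{asys}. We call $\cP'$ similar to $\cP$ if a single invertible $T$ gives $\cP'_l=(TA_lT^{-1},TB_l,C_lT^{-1},D_l)$ for all $l$.

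The input is a real multisine $u(k)=\sum_{j=1}^{\rho}g_jz_j^k$. Its spectral lines $z_j$ are distinct points of the unit circle, and $0\neq g_j\in\mathbb{C}^m$. A constant has $\rho=1$, and a sinusoid with frequency in $(0,\pi)$ has $\rho=2$. We write
\begin{equation}\label{exo}
w(k+1)=Sw(k),\qquad u(k)=Hw(k),\qquad w(k)\in\R^\rho,
\end{equation}
where $S$ has the eigenvalues $z_j$, the pair $(S,H)$ is observable, and $w(1)$ is a cyclic vector of $S$. Since $|\det[w\;Sw\;\cdots\;S^{\rho-1}w]|$ is constant along the orbit of $w(1)$, the closure of this orbit is a compact set of cyclic vectors.

The input is PE of order $q$ if $\col(H,HS,\ldots,HS^{q-1})$ has full row rank. For $m=1$, this means $q\leq\rho$.

\begin{definition}\label{definf}
The input $u$ is informative for $\cP\in\fM$ if the following holds. Whenever $\cP$ and some $\cP'\in\fM$, started from some fixed initial states, have the same response to $u$ for every switching sequence, $\cP'$ is similar to $\cP$.
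\end{definition}

The initial states are arbitrary, so the definition does not rely on a start-up transient. Theorem~\ref{noise} will show that this is the notion that decides consistency.

\begin{problem}\label{prob}
Given $\cP\in\fM$, find all informative multisines and the least order of excitation among them.
\end{problem}

\section{Transformation to an autonomous model}\label{secaut}

Equations (\ref{sls}) and (\ref{exo}) form an autonomous SLS with the state $\xi=(x,w)$ and the maps
\[
\hat A_l\xi=(A_lx+B_lHw,\;Sw),\qquad \hat C_l\xi=C_lx+D_lHw.
\]

\subsection{The states excited by switching}

The spectra of $A_l$ and $S$ are disjoint. Hence there is a unique $\Pi_l$ with
\begin{equation}\label{syl}
\Pi_lS=A_l\Pi_l+B_lH.
\end{equation}
The steady state of $\cP_l$ is $\Pi_lw(k)$. Its steady-state output is $\Gamma_lw(k)$, where $\Gamma_l=C_l\Pi_l+D_lH$.

Let $\cV\subseteq\R^n$ be the smallest subspace that contains the ranges of all $\Pi_l-\Pi_1$ and is invariant under all $A_l$. Our first index is
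\[
\nu=n-\dim\cV.
\]
Choose $Q\in\R^{\nu\times n}$ with kernel $\cV$. The matrix $\bar\Pi=Q\Pi_l$ does not depend on $l$. Put
\[
\cM=\{(x,w):Qx=\bar\Pi w\}.
\]

\begin{lemma}\label{lemM}
$\cM$ is the smallest subspace that is invariant under all $\hat A_l$ and projects onto the whole $w$-space.
\end{lemma}

{\em Proof.} Given in Appendix~A.

\subsection{The states unaffected by switching}

Define $\mathcal K_0=\R^n$ and
\[
E=\col(C_1,\ldots,C_\sigma,A_2-A_1,\ldots,A_\sigma-A_1),\qquad
\mathcal K_j=\bigcap_{i=0}^{j-1}\ker EA_1^i .
\]
From a state in $\mathcal K_j$, the first $j$ steps of the free motion produce no output and do not depend on $\varphi$. Our second index is
\[
\mu=\min\{j:\mathcal K_j=\{0\}\},
\]
the observability index of $(A_1,E)$. Clearly $1\leq\mu\leq n$.

\subsection{SLSs with the same response}

From now on, we regard $\hat A_l$ and $\hat C_l$ as maps on $\cM$ unless stated otherwise. On $\cM$, define $X\xi=x$ and $U_i\xi=HS^iw$, so that $U_i\hat A_l=U_{i+1}$. Suppose that a linear map $F:\cM\to\R^n$ satisfies
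\begin{equation}\label{inter}
F\hat A_l=A_l'F+B_l'U_0,\qquad \hat C_l=C_l'F+D_l'U_0,\qquad l\in\mathbb{S}.
\end{equation}
Then, for $\xi\in\cM$, the system $\cP$ started at $X\xi$ and the system $\cP'$ started at $F\xi$ have the same response to the input $U_0\xi,U_1\xi,\ldots$ for every $\varphi$.

The converse needs only a few switching sequences. For $\sigma\geq2$, fix $\delta\geq1$ and $l_0\in\mathbb{S}$. A {\em test sequence} consists of $s_0=\sigma(2n+\rho)$ segments, each of length $\delta$ or $\delta+1$, and does not begin with $l_0$.

\begin{lemma}\label{lemF}
Let $\cP,\cP'\in\fM$ start from fixed states, and let (\ref{exo}) start from any cyclic vector. Suppose that the outputs agree for all switching sequences, or that $\sigma\geq2$ and they agree for all test sequences. Then some linear $F$ satisfies (\ref{inter}).
\end{lemma}

{\em Proof.} Given in Appendix~B.

\section{The exact excitation condition}\label{secpe}

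For $j\geq1$, let
\[
R_j=\col(\bar\Pi,H,HS,\ldots,HS^{j-1})\in\R^{(\nu+mj)\times\rho}.
\]
By the definition of $\cM$, this matrix has full row rank if and only if
\[
(X,U_0,\ldots,U_{j-1}):\cM\to\R^{n+mj}
\]
is onto. We will show that informativity is equivalent to
\begin{equation}\label{rank}
\operatorname{rank}R_{\mu+1}=\nu+m(\mu+1).
\end{equation}
Write $\cZ_j=\ker(X,U_0,\ldots,U_{j-1})$ and $\cZ_0=\ker X$. For $j\geq1$, we have $\hat A_l\cZ_j\subseteq\cZ_{j-1}$ and $\hat C_l\cZ_j=\{0\}$.

\subsection{Sufficiency}

Assume (\ref{inter}) and (\ref{rank}). Put $\cN_j=\ker(F,U_0,\ldots,U_{j-1})$ and $\cN_0=\ker F$. By (\ref{inter}),
\begin{equation}\label{down}
\hat A_l\cN_j\subseteq\cN_{j-1},\qquad \hat C_l\cN_j=\{0\},\qquad j\geq1.
\end{equation}
A vector $(x,0)\in\cN_0$ lies in every $\cN_j$. Then $C_1A_1^ix=0$ for all $i$, and so $x=0$. Thus an element of $\cN_0$ is determined by its $w$-component.

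Let $(x,w)\in\cN_\mu$ and $0\leq i<\mu$. By (\ref{down}), $\hat A_1^i(x,w)=(A_1^ix,S^iw)$ lies in $\cN_1$. Therefore $C_lA_1^ix=0$, and the vectors
\[
(A_lA_1^ix,\;S^{i+1}w),\qquad l\in\mathbb{S},
\]
lie in $\cN_0$. They have the same $w$-component, so they are equal. It follows that $EA_1^ix=0$ for all $i<\mu$, and hence $x=0$. We have shown that $\cN_\mu\subseteq\cZ_\mu$. The codimension of $\cN_\mu$ in $\cM$ is at most $n+m\mu$, while that of $\cZ_\mu$ equals $n+m\mu$ by (\ref{rank}). Hence $\cN_\mu=\cZ_\mu$.

We now descend in $j$. Suppose that $\cZ_j\subseteq\cN_0$ for some $1\leq j\leq\mu$, and let $\xi\in\cZ_{j-1}$. By (\ref{rank}), there is a $\xi'\in\cZ_j$ with $U_j\xi'=U_{j-1}\xi$. Since $\xi'\in\cN_j$, we have
\[
\hat A_1\xi'\in\cN_0\cap\cZ_{j-1},\qquad \xi-\hat A_1\xi'\in\cZ_j\subseteq\cN_0.
\]
So $\cZ_{j-1}\subseteq\cN_0$. By induction, $\ker X\subseteq\ker F$, that is, $F=TX$ for some matrix $T$.

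Since $(X,U_0)$ is onto, (\ref{inter}) now gives
\[
TA_l=A_l'T,\qquad TB_l=B_l',\qquad C_l=C_l'T,\qquad D_l=D_l'.
\]
The kernel of $T$ is $A_1$-invariant and lies in $\ker C_1$, so $T$ is invertible. This proves the following.

\begin{lemma}\label{lemsuf}
If (\ref{inter}) and (\ref{rank}) hold, then $\cP'$ is similar to $\cP$.
\end{lemma}

\subsection{Necessity}

Assume that (\ref{rank}) fails. Suppose first that $(X,U_0)$ is not onto, say $\alpha^TX+\beta^TU_0=0$ with $(\alpha,\beta)\neq0$. Add $\varepsilon[\alpha^T\;\beta^T]$ to the first row of every $[C_l\;D_l]$. Then (\ref{inter}) holds with $F=X$. For $\varepsilon\neq0$, every transfer function changes, because $(A_l,B_l)$ is controllable.

Otherwise, there is a $t$ with $0\leq t<\mu$ such that $(X,U_0,\ldots,U_t)$ is onto and $(X,U_0,\ldots,U_{t+1})$ is not. Thus
\[
\alpha^TX+\sum_{i=0}^{t+1}\beta_i^TU_i=0,\qquad \beta_{t+1}\neq0.
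\]
Define the functionals $f_j=\sum_{i=j+1}^{t+1}\beta_i^TU_{i-j-1}$ for $0\leq j\leq t$. On $\cZ_1$, where $X$ and $U_0$ vanish, they satisfy
\begin{equation}\label{fchain}
f_t=0,\qquad f_0\hat A_l=0,\qquad f_j\hat A_l=f_{j-1}\quad(1\leq j\leq t).
\end{equation}

As $t<\mu$, there is a nonzero $x_0\in\mathcal K_t$. Choose $\eta_0\in\cM$ with $X\eta_0=x_0$ and $U_0\eta_0=\cdots=U_t\eta_0=0$. Put $\eta_j=\hat A_1^j\eta_0$ for $j\leq t$. Then $X\eta_j=A_1^jx_0$ and $U_0\eta_j=0$. Since $x_0\in\mathcal K_t$,
\begin{equation}\label{echain}
\hat A_l\eta_j=\eta_{j+1},\qquad \hat C_l\eta_j=0\qquad(0\leq j<t,\;l\in\mathbb{S}).
\end{equation}
We couple the two chains by the operator $\Lambda\xi=\sum_{j=0}^tf_j(\xi)\eta_j$ on $\cM$. It satisfies $U_0\Lambda=0$. By (\ref{fchain}) and (\ref{echain}),
\begin{equation}\label{comm}
\hat A_l\Lambda\xi=\sum_{j=0}^{t-1}f_j(\xi)\eta_{j+1}=\Lambda\hat A_l\xi,\qquad \hat C_l\Lambda\xi=0,\qquad \xi\in\cZ_1.
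\end{equation}

For small $\varepsilon$, let $F^\varepsilon=X(I+\varepsilon\Lambda)^{-1}$. The map $(F^\varepsilon,U_0)=(X,U_0)(I+\varepsilon\Lambda)^{-1}$ is onto, and its kernel is $(I+\varepsilon\Lambda)\cZ_1$. For $\xi\in\cZ_1$, (\ref{comm}) gives
\[
F^\varepsilon\hat A_l(I+\varepsilon\Lambda)\xi=X\hat A_l\xi=0,\qquad
\hat C_l(I+\varepsilon\Lambda)\xi=0.
\]
Therefore $F^\varepsilon\hat A_l$ and $\hat C_l$ factor through $(F^\varepsilon,U_0)$. If $\Xi$ is a right inverse of $(X,U_0)$, then (\ref{inter}) holds for $F^\varepsilon$ and the SLS $\cP^\varepsilon$ given by
\[
\begin{bmatrix}A_l^\varepsilon&B_l^\varepsilon\\ C_l^\varepsilon&D_l^\varepsilon\end{bmatrix}
=\begin{bmatrix}F^\varepsilon\hat A_l\\ \hat C_l\end{bmatrix}(I+\varepsilon\Lambda)\,\Xi .
\]
This family is continuous and $\cP^0=\cP$, so it stays in $\fM$ for small $\varepsilon$.

It remains to see that the transfer functions change. Choose $\xi\in\cZ_t$ with $U_t\xi=\beta_{t+1}$. Then $\Lambda\xi=\|\beta_{t+1}\|^2\eta_0$, and $\xi^\varepsilon=(I+\varepsilon\Lambda)\xi$ satisfies
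\[
F^\varepsilon\xi^\varepsilon=0,\qquad X\xi^\varepsilon=\varepsilon\|\beta_{t+1}\|^2x_0.
\]
Let $\varepsilon\neq0$ and apply the input $U_0\xi^\varepsilon,U_1\xi^\varepsilon,\ldots$. The zero-state response of $\cP_l^\varepsilon$ equals the response of $\cP_l$ from a nonzero state. By observability, it differs from the zero-state response of $\cP_l$. Together, the two cases give the next lemma.

\begin{lemma}\label{lemnec}
If (\ref{rank}) fails, then there are $\cP'\in\fM$ arbitrarily close to $\cP$ for which (\ref{inter}) has a solution and, for every $l$, the transfer functions of $\cP_l'$ and $\cP_l$ differ.
\end{lemma}

\subsection{The order of excitation}

To express (\ref{rank}) through the input, we apply the fundamental lemma \cite{WRMM} to the quotient $\R^n/\cV$.

\begin{lemma}\label{lemfund}
If $j\geq1$ and $u$ is PE of order $\nu+j$, then $R_j$ has full row rank.
\end{lemma}

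{\em Proof.} A short direct argument is given in Appendix~C.

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{main}
Let $\cP\in\fM$ and let $u$ be a multisine with $\rho$ spectral lines.
\begin{itemize}
\item[(a)] The input $u$ is informative for $\cP$ if and only if (\ref{rank}) holds.
\item[(b)] Excitation of order $\mu+1$ is necessary, and excitation of order $\mu+\nu+1$ is sufficient.
\item[(c)] If $m=1$, then $u$ is informative if and only if $\rho\geq\mu+\nu+1$.
\end{itemize}
\end{theorem}

{\em Proof.} Sufficiency in (a) follows from Lemmas~\ref{lemF} and~\ref{lemsuf}. Necessity follows from Lemma~\ref{lemnec}, with the two systems started at $X\xi$ and $F\xi$ for $\xi=(\Pi_1w(1),w(1))\in\cM$. Part (b) follows from (a) and Lemma~\ref{lemfund}. For (c), note in addition that $R_{\mu+1}$ has $\rho$ columns. \hfill$\Box$

The index $\nu$ depends on the input only through exceptional frequencies. Let $\cV_0$ be the smallest $A_1$-invariant subspace containing the ranges of all $A_l-A_1$ and $B_l-B_1$, and let $\nu_0=n-\dim\cV_0$. This is the order of the largest quotient of the state equation that does not switch.

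\begin{proposition}\label{propnu}
We have $\nu\geq\nu_0$, with equality for every informative input. If $m=1$, there is a finite set $Z$, depending only on $\cP$, such that $\nu=\nu_0$ whenever $u$ has a spectral line outside $Z$. Hence the least $\rho$ of an informative scalar input is
\[
\rho_*=\mu+\nu_0+1.
\]
\end{proposition}

{\em Proof.} Given in Appendix~D.

For one SISO submodel, $\mu=\nu_0=n$ and $\rho_*=2n+1$. Two examples show how switching changes this number.

\begin{example}\rm
Let $\sigma=2$ and $m=p=1$. Let each $A_l$ be diagonal with distinct entries, and let $C_1=C_2=[1\;\cdots\;1]$. Suppose that the diagonals agree in exactly $n_1$ positions, and that $B_1$ and $B_2$ agree in exactly $n_2$ of these. For $j\geq1$, $\mathcal K_j$ consists of the vectors that are supported on the $n_1$ positions and annihilated by $j$ Vandermonde rows. The subspace $\cV_0$ is spanned by the coordinate vectors outside the $n_2$ positions. Hence
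\[
\rho_*=\max\{n_1,1\}+n_2+1.
\]
Every value from $2$ to $2n+1$ occurs.
\end{example}

\begin{example}\label{exone}\rm
Let $m=1$ and $\sigma\geq2$. Suppose that $A_2-A_1$ is invertible and that the $A_l$ have no common invariant subspace other than $\{0\}$ and $\R^n$. Then $\mu=1$, and $\cV$ is $\{0\}$ or $\R^n$.

Take a sinusoid with a nonreal line $z$. If $\cV=\{0\}$, some vector $v$ satisfies $zv=A_1v+B_1=A_2v+B_2$. Then $v=(A_2-A_1)^{-1}(B_1-B_2)$ is real, and so is $zv$. This forces $v=0$ and $B_1=0$, which is impossible. Thus $\nu=0$, and {\em every} sinusoid with frequency in $(0,\pi)$ is informative, whatever the value of $n$.
\end{example}

\section{Identification from one record}\label{secrec}

Definition~\ref{definf} compares responses over all switching sequences, whereas an experiment provides only one. A random variation of the dwell times by a single sample closes this gap.

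\begin{assumption}\label{arand}
We have $\sigma\geq2$, and $\varphi$ is random with infinitely many switches. There are $\delta\geq1$ and $\gamma>0$ with the following property. Given the first $i\geq1$ segments, the next one has any prescribed discrete state other than the last one, together with any prescribed length in $\{\delta,\delta+1\}$, with probability at least $\gamma$.
\end{assumption}

Other lengths may occur, and $\delta$ may be arbitrarily large.

\subsection{Noiseless data}

When $\varphi$ is unknown, the switches must leave a trace in the data. We use a two-sided form of the one-step distinguishability condition in \cite{OSLC,BTA}. A switch at $k$ from $l$ to $l'$ is {\em visible} if
\begin{align}
y(k)&\neq C_lx(k)+D_lu(k),\label{vis1}\\
y(k-1)&\neq C_{l'}A_{l'}^{-1}\bigl(x(k)-B_{l'}u(k-1)\bigr)+D_{l'}u(k-1).\label{vis2}
\end{align}
In words, neither segment can be continued across the switch. Let $L=2n+\rho$.

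\begin{assumption}\label{avis}
All dwell times are at least $2L-1$, all switches are visible, and $\Gamma_1,\ldots,\Gamma_\sigma$ are distinct.
\end{assumption}

Suppose that $u(k)$ never vanishes, and fix $x(1)$ and all $A_l,B_l,C_l$. The last two requirements then hold for all $\varphi$ at once, for almost every $(D_1,\ldots,D_\sigma)$. Indeed, they exclude only countably many proper affine subspaces. Since $\mu$ and $\nu$ do not involve the $D_l$, Assumption~\ref{avis} is compatible with every value of the threshold.

\begin{lemma}\label{lemseg}
Let Assumption~\ref{avis} hold, and let every discrete state be active in $[1,N-2L]$. Suppose that $\cP'\in\fM$ reproduces $y(1),\ldots,y(N)$ under a switching sequence $\varphi'$ whose dwell times are at least $2L-1$. Then, after the discrete states of $\cP'$ are relabeled, $\varphi'=\varphi$ on $[1,N-2L]$.
\end{lemma}

{\em Proof.} Given in Appendix~E.

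\begin{theorem}\label{record}
Let $u$ be informative for $\cP\in\fM$, fix $x(1)$, and let Assumption~\ref{arand} hold. Almost surely, the following statements hold for all large $N$.
\begin{itemize}
\item[(a)] Every $\cP'\in\fM$ that reproduces $y(1),\ldots,y(N)$ under $\varphi$, from any initial state, is similar to $\cP$.
\item[(b)] If Assumption~\ref{avis} also holds, the same is true up to relabeling when $\cP'$ may use any switching sequence with dwell times at least $2L-1$.
\end{itemize}
\end{theorem}

{\em Proof.} Given in Appendix~F.

\subsection{Noisy data}

Suppose now that $\varphi(k)$ and $y(k)+e(k)$ are observed. The noise $e$ is zero-mean, white, and Gaussian with a positive definite covariance, and it is independent of $\varphi$. Let $\Theta\subset\fM$ be a compact neighborhood of $\cP$.

\begin{assumption}\label{astab}
There are constants $\bar\delta$, $\kappa$, and $r\in(0,1)$ such that, almost surely, $\limsup_ik_i/i\leq\bar\delta$ and
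\[
\|A'_{\varphi(k-1)}\cdots A'_{\varphi(j)}\|\leq\kappa r^{k-j}\qquad\text{for all } k>j \text{ and } \cP'\in\Theta.
\]
\end{assumption}

For any such $\Theta$, the product bound holds once the minimum dwell time is large enough. Let $\hat y(k;\cP')$ be the zero-state response of $\cP'$. Let $\hat\cP_N$ minimize $\sum_{k\leq N}\|y(k)+e(k)-\hat y(k;\cP')\|^2$ over $\Theta$.

\begin{theorem}\label{noise}
Let Assumptions~\ref{arand} and~\ref{astab} hold.
\begin{itemize}
\item[(a)] If (\ref{rank}) holds, then almost surely every limit point of $\hat\cP_N$ is similar to $\cP$.
\item[(b)] If (\ref{rank}) fails, there is a $\cP'\in\Theta$ with different transfer functions such that, for any initial states, the laws of the infinite record under $\cP$ and $\cP'$ are mutually absolutely continuous. No estimator of the transfer functions is consistent at both.
\end{itemize}
\end{theorem}

{\em Proof.} Given in Appendix~G.

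\section{Recovery from one sinusoid}\label{secalg}

We now make the case $\rho_*=2$ constructive, with $\varphi$ unknown. Let $m=p=1$, $\sigma\geq2$, and $u(k)=\cos(\omega k+\vartheta)$ with $0<\omega<\pi$. Let $e_1,e_2$ be the unit vectors of $\R^2$, and take
\[
w(k)=\begin{bmatrix}u(k)\\u(k+1)\end{bmatrix},\qquad
S=\begin{bmatrix}0&1\\-1&2\cos\omega\end{bmatrix},\qquad H=e_1^T.
\]
Let $\psi(z)=z^2-2z\cos\omega+1$. Denote by $a_l$ the characteristic polynomial of $A_l$, and let $O_l=\col(C_l,\ldots,C_lA_l^{n-1})$.

On a segment $[k_i,k_{i+1})$ with discrete state $l$, put $v_i=x(k_i)-\Pi_lw(k_i)$. Then
\begin{equation}\label{split}
y(k)=\Gamma_lw(k)+\tau_i(k),\qquad \tau_i(k)=C_lA_l^{k-k_i}v_i.
\end{equation}
Filtering $y$ by $\psi$ leaves the sequence $C_lA_l^{k-k_i}\psi(A_l)v_i$. If $v_i$ is cyclic for $A_l$, the $n\times n$ Hankel matrix of this sequence is invertible. The first $2n+2$ outputs of the segment then determine $a_l$, as in Prony's method. Since $a_l$ and $\psi$ are coprime, they also determine $\Gamma_l$ and $\tau_i$. Under (\ref{vis1}), the next switch is the first instant at which (\ref{split}) fails.

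We also obtain the vectors
\[
\zeta_i(k)=\col\bigl(\tau_i(k),\ldots,\tau_i(k+n-1)\bigr)=O_l\bigl(x(k)-\Pi_lw(k)\bigr),\qquad k_i\leq k\leq k_{i+1}.
\]
Consider a switch $k$ between $l$ and $l'$, in either direction. Let $\zeta$ and $\zeta'$ be these vectors on the side of $l$ and of $l'$, respectively. Then
\begin{equation}\label{glue}
\zeta'=O_{l'}O_l^{-1}\zeta+O_{l'}(\Pi_l-\Pi_{l'})w(k).
\end{equation}
Both coefficient matrices are determined by $n+2$ such switches with independent vectors $(x(k),w(k))$. Matching states at switches to align the bases is the method of \cite{VV04,BTAbasis}. Here the second term of (\ref{glue}) also supplies the zeros, as follows.

Fix the basis by $O_1=I$. Solving (\ref{glue}) along a spanning tree of $\mathbb{S}$ yields all $O_l$ and all $\Delta_l=\Pi_l-\Pi_1$. This gives $C_l$, the first row of $O_l$. It also gives $A_l$, because $O_lA_lO_l^{-1}$ is the companion matrix of $a_l$.

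Since $He_2=0$, equation (\ref{syl}) implies $\Pi_lSe_2=A_l\Pi_le_2$, in which $B_l$ does not appear. Using this for $l=1,2$, we get
\begin{equation}\label{pi}
(A_2-A_1)\Pi_1e_2=(\Delta_2S-A_2\Delta_2)e_2,\qquad
\Pi_1e_1=(A_1-2\cos\omega\,I)\Pi_1e_2.
\end{equation}
If $A_2-A_1$ is invertible, this determines $\Pi_1$, and hence every $\Pi_l$. Finally,
\begin{equation}\label{bd}
B_l=(\Pi_lS-A_l\Pi_l)e_1,\qquad D_l=(\Gamma_l-C_l\Pi_l)e_1.
\end{equation}
Let $\mathcal G$ be the graph on $\mathbb{S}$ that joins two discrete states when the record has at least $n+2$ switches between them.

\begin{center}\small
\begin{tabular}{l}
\hline
{\bf Algorithm~1. SLS recovery from one sinusoid}\\
\hline
{\bf Inputs:} $n$, $\omega$, $\vartheta$, and $y(k)$ for $1\leq k\leq N$\\
1: From $k_0=1$, fit (\ref{split}) to $2n+2$ samples and restart at its first failure\\
2: Label the segments by their polynomials $a_l$\\
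3: Solve (\ref{glue}) along a spanning tree of $\mathcal G$ to get $A_l$, $C_l$, $\Delta_l$\\
4: Compute $\Pi_1$ from (\ref{pi}) and $B_l$, $D_l$ from (\ref{bd})\\
{\bf Outputs:} $\varphi$ and $\cP$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{finite}
Let $m=p=1$ and $\sigma\geq2$. Fix $\varphi$ on $[1,N]$, and let $s$ be its number of switches.
\begin{itemize}
\item[(a)] Suppose that every segment has at least $2n+2$ samples in $[1,N]$ and that $\mathcal G$ is connected. Fix $x(1)$ and $\vartheta$. For almost every $(\cP,\omega)\in\fM\times(0,\pi)$, Algorithm~1 returns $\varphi$ and $\cP$, up to relabeling and similarity.
\item[(b)] Suppose that $s<(\sigma-1)n$ and $u$ is any fixed sequence. Alternatively, suppose that $\sigma=2$, $n\geq3$, $s<n+2$, and $u$ is a fixed sinusoid. Then, for almost every $(\cP,x(1))$, the record is reproduced under $\varphi$ by some $\cP'\in\fM$ that is not similar to $\cP$.
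\end{itemize}
\end{theorem}

{\em Proof.} Given in Appendix~H.

The graph $\mathcal G$ can be connected with exactly $(\sigma-1)(n+2)$ switches: use a star for even $n$ and a path for odd $n$. Thus a sinusoid needs at most $2(\sigma-1)$ more switches than the best input.

\begin{remark}\label{remcond}\rm
These are statements about identifiability, not accuracy. Take two discrete states and dwell times at least $\delta$. Under Assumption~\ref{astab}, the vectors $(x(k),w(k))$ at the switches lie within $O(r^\delta)$ of the union of two planes. For $n\geq3$, Step~3 therefore becomes ill conditioned as $\delta$ grows.
\end{remark}

\section{Numerical example}\label{secnum}

The example in \cite[Section~7]{BTA} has $n=2$ and $\sigma=3$. Its first two discrete states have
\[
A_1=\begin{bmatrix}0&-1\\0.9&0.6\end{bmatrix},\quad
B_1=\begin{bmatrix}0.4\\-1\end{bmatrix},\quad
A_2=\begin{bmatrix}0.6&1\\-1&-1\end{bmatrix},\quad
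B_2=\begin{bmatrix}0.5\\1\end{bmatrix}.
\]
The theory in \cite{BTA} asks for excitation of order $5$, and the experiments there use five harmonics. However, $\det(A_2-A_1)=2.84$, and $A_1$ has no real eigenvalue. By Example~\ref{exone}, any one harmonic with frequency in $(0,\pi)$ is informative.

We illustrate Step~4 for $\omega=\pi/2$ in the given basis. Solving (\ref{syl}) gives, to four decimals,
\[
\Delta_2=\begin{bmatrix}-0.4921&-2.8551\\0.5141&-1.1617\end{bmatrix}.
\]
From $A_1$, $A_2$, and $\Delta_2$ alone, (\ref{pi}) yields
\[
(A_2-A_1)\Pi_1e_2=\begin{bmatrix}2.3827\\-3.5027\end{bmatrix},\qquad
\Pi_1=\begin{bmatrix}-0.8541&1.1243\\1.5243&0.8541\end{bmatrix},
\]
and (\ref{bd}) returns $B_1$ and $B_2$.

A constant input is not enough. The substitution $x'=x-x_0u$ preserves the output and replaces $(B_l,D_l)$ with $(B_l+(A_l-I)x_0,\;D_l+C_lx_0)$.

Now let only $B_l$ and $D_l$ switch, with $A_l=A_1$ and $C_l=C_1=[-1\;\;{-2}]$. Then $\mu=2$, $\nu=0$, and $\rho_*=3$. A sinusoid with an offset is informative, but a pure sinusoid is not. For $\omega=\pi/2$, add $\varepsilon[0.8\;\;0.62]^T$ to every $B_l$ and $-3.4\varepsilon$ to every $D_l$. This places an LTI system with zeros at $e^{\pm \mathrm{i}\pi/2}$ in parallel with the SLS.

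\section{Conclusions}\label{secconc}

This paper determined the informative multisines of an SLS. For a scalar input, the required order of excitation is $\mu+\nu+1$, and both indices measure what the discrete states have in common. The order $2n+1$ is needed only when $\mu=\nu=n$.

Three questions remain open. Lemma~\ref{lemF} uses reversibility, and we have not determined the threshold for singular $A_l$. Consistency under noise was proved only for an observed switching sequence. Finally, Remark~\ref{remcond} suggests a trade-off among the dwell time, the number of spectral lines, and the variance of the estimates, which we have not quantified.

\section*{Appendix A}

{\em Proof of Lemma~\ref{lemM}.} Here $\hat A_l$ acts on $\R^{n+\rho}$. For each $l$, we have $\cM=\{(\Pi_lw+v,w):v\in\cV,\;w\in\R^\rho\}$. By (\ref{syl}), for any $v\in\R^n$,
\[
\hat A_l(\Pi_lw+v,w)=(\Pi_lSw+A_lv,\;Sw).
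\]
So $\cM$ is invariant and projects onto $\R^\rho$.

Let $\mathcal J$ be another such subspace, and let $a_l$ be the characteristic polynomial of $A_l$. The same identity gives $a_l(\hat A_l)(x,w)=(\Pi_la_l(S)w,\;a_l(S)w)$. As $a_l(S)$ is invertible, $\mathcal J$ contains $(\Pi_lw,w)$ for all $w$ and $l$. The subspace $\{v:(v,0)\in\mathcal J\}$ therefore contains the ranges of all $\Pi_l-\Pi_1$. It is invariant under all $A_l$, so it contains $\cV$. Hence $\cM\subseteq\mathcal J$. \hfill$\Box$

\section*{Appendix B}

{\em Proof of Lemma~\ref{lemF}.} The joint state $(x,x',w)\in\R^{2n+\rho}$ evolves by invertible matrices $G_l$. Let $Y_l$ map it to the difference of the two outputs, and let $\eta$ be its initial value. We first find a subspace $\mathcal J\ni\eta$ that is invariant under all $G_l$ and annihilated by all $Y_l$. If the outputs agree for all switching sequences, the span of all states reached from $\eta$ will do.

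In the other case, let $\mathcal J_l^0=\operatorname{span}\{\eta\}$ for $l\neq l_0$, let $\mathcal J_{l_0}^0=\{0\}$, and define
\[
\mathcal J_l^{s+1}=\mathcal J_l^0+\sum_{l'\neq l}\bigl(G_{l'}^{\delta}\mathcal J_{l'}^s+G_{l'}^{\delta+1}\mathcal J_{l'}^s\bigr).
\]
These subspaces increase with $s$, and their total dimension lies between $1$ and $s_0$. The recursion is therefore stationary at $\mathcal J_l=\mathcal J_l^{s_0-1}$. This subspace is spanned by joint states at which some test sequence begins a segment with discrete state $l$. Hence $Y_l\mathcal J_l=\{0\}$.

By stationarity, $G_l^t\mathcal J_l\subseteq\mathcal J_{l'}$ for $l'\neq l$ and $t\in\{\delta,\delta+1\}$. Since the $G_l$ are invertible, all $\mathcal J_l$ have the same dimension, and these inclusions are equalities. From $G_l^{\delta}\mathcal J_l=G_l^{\delta+1}\mathcal J_l$ we get $G_l\mathcal J_l=\mathcal J_l$, and then $\mathcal J_{l'}=\mathcal J_l$. Take $\mathcal J$ to be this common subspace.

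The $w$-projection of $\mathcal J$ is $S$-invariant and contains a cyclic vector, so it is $\R^\rho$. By Lemma~\ref{lemM}, the $(x,w)$-projection contains $\cM$. If $(0,x',0)\in\mathcal J$, then $C_1'(A_1')^ix'=0$ for all $i$, and so $x'=0$. Thus $x'$ is a linear function of $(x,w)$ on $\mathcal J$. Let $F$ be its restriction to $\cM$. The invariance of $\mathcal J$ and the identities $Y_l\mathcal J=\{0\}$ give (\ref{inter}). \hfill$\Box$

\section*{Appendix C}

{\em Proof of Lemma~\ref{lemfund}.} Write $QA_l=\bar A_lQ$ and $\bar B_l=QB_l$. The pair $(\bar A_1,\bar B_1)$ is stable and controllable. By (\ref{syl}),
\begin{equation}\label{qsyl}
\bar\Pi S=\bar A_l\bar\Pi+\bar B_lH,\qquad l\in\mathbb{S}.
\end{equation}
Suppose that $\alpha^T\bar\Pi+\sum_{i<j}\beta_i^THS^i=0$. Consider the polynomial row
\[
\theta(z)=\sum_{i<\nu+j}\theta_iz^i=\det(zI-\bar A_1)\Bigl(\alpha^T(zI-\bar A_1)^{-1}\bar B_1+\sum_{i<j}\beta_i^Tz^i\Bigr).
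\]
If $v$ is an eigenvector of $S$ with eigenvalue $z$, then $\bar\Pi v=(zI-\bar A_1)^{-1}\bar B_1Hv$, and so $\theta(z)Hv=0$. The eigenvectors form a basis, whence $\sum_i\theta_iHS^i=0$. Persistence of excitation gives $\theta=0$. The polynomial and the strictly proper parts of the bracket then vanish separately. Thus all $\beta_i=0$, and $\alpha=0$ by controllability. \hfill$\Box$

\section*{Appendix D}

{\em Proof of Proposition~\ref{propnu}.} The subspace $\cV_0$ is invariant under every $A_l$. By (\ref{syl}),
\[
(\Pi_l-\Pi_1)S=A_1(\Pi_l-\Pi_1)+(A_l-A_1)\Pi_l+(B_l-B_1)H.
\]
Modulo $\cV_0$, this is a homogeneous Sylvester equation with disjoint spectra. So $\Pi_l-\Pi_1$ has its range in $\cV_0$, and $\cV\subseteq\cV_0$.

If $R_1$ has full row rank, (\ref{qsyl}) shows that $\bar A_l$ and $\bar B_l$ do not depend on $l$. Then $\cV_0\subseteq\cV$. This applies to every informative input.

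Let $m=1$. The range of $\Pi_l-\Pi_1$ is spanned by the real and imaginary parts of the vectors $(z_jI-A_l)^{-1}B_l-(z_jI-A_1)^{-1}B_1$. Hence $\cV=\sum_j\cV(z_j)$, where $\cV(z)$ is the subspace belonging to an input with the lines $\{z,\bar z\}$. Let $Z$ be the set of points of the unit circle with $\cV(z)\neq\cV_0$. A line outside $Z$ gives $\cV=\cV_0$.

The matrix $A_1$ has a cyclic vector, and therefore only finitely many invariant subspaces. If $Z$ were infinite, $n+1$ of its points would share one subspace $\cV(z)=\cV^*\neq\cV_0$. An input with these lines and their conjugates would have $\cV=\cV^*$ and be PE of order $n+1$. By Lemma~\ref{lemfund}, its $R_1$ would have full row rank, so that $\cV^*=\cV_0$. This contradiction shows that $Z$ is finite. The formula for $\rho_*$ follows from Theorem~\ref{main}(c). \hfill$\Box$

\section*{Appendix E}

{\em Proof of Lemma~\ref{lemseg}.} Extend the output of each segment of either model to all integer times by running its discrete state and (\ref{exo}) forward and backward. The difference of two extensions is the output of an autonomous reversible LTI system of order $L$. If it vanishes at $L$ consecutive instants, it vanishes identically.

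Suppose that $k\leq N-L$ is a switch of $\varphi$ but not of $\varphi'$. The $\varphi'$-segment containing $k-1$ and $k$ has at least $2L-1$ samples, so it contains $[k-L,k)$ or $[k,k+L)$. In the first case, its extension equals that of the true segment before $k$, contradicting (\ref{vis1}). In the second case, it equals that of the true segment starting at $k$, contradicting (\ref{vis2}). Thus every switch of $\varphi$ up to $N-L$ is a switch of $\varphi'$.

Let $k\leq N-2L$, and let $k'$ be the start of the $\varphi'$-segment containing $k$. The interval $[k',\max\{k,k'+L-1\}]$ lies in that segment and in $[1,N-L]$. Hence it lies in one $\varphi$-segment, and the two extensions coincide. Filtering by the product of the two characteristic polynomials removes both transients and acts invertibly on $w$. Therefore $\Gamma'_{\varphi'(k)}=\Gamma_{\varphi(k)}$.

All $\sigma$ distinct matrices $\Gamma_l$ occur in this way. So the $\sigma$ matrices $\Gamma'_l$ are a permutation of them, and this permutation is the required relabeling. \hfill$\Box$

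\section*{Appendix F}

We use L\'evy's extension of the Borel--Cantelli lemmas \cite[Theorem~12.15]{Williams}. Let $\mathcal F_i$ be a filtration and $E_i\in\mathcal F_i$. Almost surely on the event $\sum_i\Pr(E_i\mid\mathcal F_{i-1})=\infty$, the ratio of $\sum_{i\leq j}1_{E_i}$ to $\sum_{i\leq j}\Pr(E_i\mid\mathcal F_{i-1})$ tends to one as $j\to\infty$.

{\em Proof of Theorem~\ref{record}.} Group the segments after the first into blocks of $s_0$ segments. Let $\mathcal F_i$ be the switching history to the end of block $i$, and take its last discrete state as $l_0$. Given $\mathcal F_i$, the next block equals any prescribed test sequence with probability at least $\gamma^{s_0}$.

Let $\mathcal C_i$ be the set of pairs $(\cP',x'(1))$, with arbitrary real matrices in $\cP'$, that reproduce the output to the end of block $i$. These sets form a decreasing chain of real algebraic sets. By Hilbert's basis theorem, $\mathcal C_{i+1}\neq\mathcal C_i$ for only finitely many $i$.

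Suppose that $\mathcal C_i$ contains a pair with $\cP'\in\fM$ not similar to $\cP$. Apply Lemmas~\ref{lemF} and~\ref{lemsuf} to the states of the two systems at the end of block $i$. They show that some test sequence separates the outputs. Hence
\[
\Pr(\mathcal C_{i+1}\neq\mathcal C_i\mid\mathcal F_i)\geq\gamma^{s_0}.
\]
On the event that every $\mathcal C_i$ contains such a pair, L\'evy's theorem gives infinitely many strict inclusions almost surely. This event therefore has probability zero, which proves (a).

Almost surely, every discrete state occurs. Part (b) then follows from (a) and Lemma~\ref{lemseg}. \hfill$\Box$

\section*{Appendix G}

{\em Proof of Theorem~\ref{noise}.} (a) By Assumption~\ref{astab}, all states are bounded by a constant. Subtracting the state equations of two models shows that $\hat y(k;\cdot)$ is Lipschitz on $\Theta$, uniformly in $k$. Thus the functions
\[
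W_N(\cP')=\frac1N\sum_{k\leq N}\|y(k)-\hat y(k;\cP')\|^2
\]
have a common nonrandom Lipschitz constant.

The cross term $N^{-1}\sum_{k\leq N}e^T(k)(y(k)-\hat y(k;\cP'))$ tends to zero almost surely for each $\cP'$, by the strong law conditional on $\varphi$. Its Lipschitz constant is $O(N^{-1}\sum_{k\leq N}\|e(k)\|)$, so the convergence is uniform on $\Theta$. Since $W_N(\cP)\to0$, we get $W_N(\hat\cP_N)\to0$ almost surely.

Fix $\cP'\in\Theta$ not similar to $\cP$. For a joint state $(x,x',w)$ and a given $l_0$, consider the largest sum of squared output errors over the test sequences. It is continuous in the joint state. By Lemmas~\ref{lemF} and~\ref{lemsuf}, it is positive when $w$ is cyclic. The joint states stay in a compact set on which $w$ is cyclic, so it has a lower bound $\varepsilon>0$ there, valid for all $l_0$.

Each block of Appendix~F thus contributes at least $\varepsilon$ to the sum of squared errors, with conditional probability at least $\gamma^{s_0}$. By L\'evy's theorem,
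\[
\liminf_{N\to\infty}W_N(\cP')\geq\frac{\varepsilon\gamma^{s_0}}{s_0\bar\delta}\qquad\text{almost surely}.
\]
Half of this bound holds uniformly on a nonrandom neighborhood of $\cP'$. Almost surely, $\hat\cP_N$ enters this neighborhood only finitely often. Countably many such neighborhoods cover all models in $\Theta$ that are not similar to $\cP$. This proves (a).

(b) Take $\cP'\in\Theta$ from Lemma~\ref{lemnec}. For one pair of initial states, the outputs agree for every $\varphi$. For any other pair, they differ by $O(r^k)$, which is square summable. Shifting a nondegenerate Gaussian white noise by a square-summable sequence gives an equivalent law \cite{Kakutani}. So the two laws are equivalent conditional on $\varphi$, and hence jointly. Equivalent laws have the same limits in probability, so no estimator is consistent under both. \hfill$\Box$

\section*{Appendix H}

{\em Proof of Theorem~\ref{finite}.} (a) The derivation in Section~\ref{secalg} is valid under the following conditions:
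\begin{enumerate}
\item The $a_l$ are distinct, and $A_l-A_{l'}$ is invertible for $l\neq l'$.
\item Inequality (\ref{vis1}) holds at every switch.
\item Each $v_i$ is cyclic for the matrix $A_l$ of its segment.
\item For each edge of $\mathcal G$, the vectors $(x(k),w(k))$ at its first $n+2$ switches $t_1<\cdots<t_{n+2}$ are independent.
\end{enumerate}
After denominators are cleared, these conditions say that finitely many functions do not vanish. Each function is polynomial in $\cP$ and analytic in $\omega\in(0,\pi)$. It suffices to show that none is identically zero.

This is clear for the first condition. For the second, choose $\omega$ with $u(k)\neq0$ and vary $D_l$.

For the last two, take all discrete states equal, with $A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ and distinct $\lambda_j\in(0,1)$. The $j$th entry of $\Pi w(1)$ is the $j$th entry of $B$ multiplied by
\[
\frac{\cos\vartheta-\lambda_j\cos(\omega+\vartheta)}{\psi(\lambda_j)}.
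\]
This factor is nonzero for all but finitely many $\omega$. So we can choose $B$ such that $v=x(1)-\Pi w(1)$ has no zero entry. Then $x(k)-\Pi w(k)=A^{k-1}v$ is cyclic for every $k$.

Up to a nonzero factor, the determinant in the fourth condition now has the rows
\[
(\lambda_1^{t_i},\ldots,\lambda_n^{t_i},\cos\omega t_i,\sin\omega t_i),\qquad 1\leq i\leq n+2.
\]
The coefficient of $\lambda_1^{t_1}\cdots\lambda_n^{t_n}$ in it is $\sin\bigl(\omega(t_{n+2}-t_{n+1})\bigr)$, which is not identically zero.

(b) The pair $(\cP,x(1))$ ranges over an open set of dimension $\sigma(n+1)^2+n$. The record is determined by the $2n+1$ coefficients of each transfer function and the $s+1$ vectors $O_{\varphi(k_i)}x(k_i)$. These quantities define an analytic map, whose rank is locally constant at almost every point. Near such a point, its fiber is a manifold of dimension at least
\[
\sigma(n+1)^2+n-\sigma(2n+1)-n(s+1)=\sigma n^2-ns.
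\]
This exceeds $n^2$ when $s<(\sigma-1)n$.

For a sinusoid, (\ref{split}) shows that the record is determined by the $n+2$ entries of each pair $(a_l,\Gamma_l)$ and the vectors $\zeta_i(k_i)$. For $\sigma=2$ and $s\leq n+1$, the fibers of this map have dimension at least
\[
2(n+1)^2+n-2(n+2)-n(n+2)=n^2+n-2
\]
at almost every point. This exceeds $n^2$ when $n\geq3$.

In either case, suppose that $(\cP',x'(1))$ lies in the fiber through $(\cP,x(1))$ and that $\cP'$ is similar to $\cP$ through $T$. The vector attached to the first segment then forces $x'(1)=Tx(1)$. Such pairs lie in a smooth image of the $n^2$-dimensional group of invertible matrices, so they cannot fill the fiber. \hfill$\Box$

\end{document}
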